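# Complete Causal Discovery over Clusters of Given Sizes with Latent Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Independence tests between clusters of variables constrain which clusters can be causes of which. Anand et al. recently proposed the algorithm LC-CLOC for extracting this information under latent confounding. They stated that it is sound and conjectured that it is complete. We disprove the conjecture and show that one of the orientation rules is unsound. We then give an algorithm that is sound and complete under the same assumptions, for arbitrary prescribed cluster sizes. Its running time is bounded in terms of the number $k$ of clusters alone, and is doubly exponential. We prove that this cannot be avoided. With just one singleton cluster, complete orientation has no $2^{2^{o(k)}}$-time algorithm under the Exponential Time Hypothesis, and it is coNEXP-complete when the independences are specified by a graph.

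## 1 Introduction

A constraint-based discovery algorithm reports the causal features shared by all diagrams that explain the observed conditional independences [13]. It is *sound* if every feature it reports is shared, and *complete* if it reports every shared feature. For individual variables with latent confounding, FCI with the rules of Zhang [17] has both properties.

When only whole clusters are tested, the independences need not be those of any graph over the clusters [12, 14]. Building on cluster DAGs [1], Anand et al. introduced CLOC for causally sufficient systems [2] and LC-CLOC for systems with latent confounding [3]. The main theorem of [3], Theorem 4.4, asserts that LC-CLOC is sound, and completeness is conjectured there. Completeness can be obtained by searching through all diagrams on the $n$ variables, as solver-based methods do [8], but there are $2^{\Theta(n^2)}$ such diagrams. For reasoning from a *known* cluster graph, Yvernes et al. [16] show that three variables per cluster suffice. We will see that reproducing a pattern of test results can require exponentially many. On the side of lower bounds, Wang and Zhou [15] show that complete orientation over individual variables becomes NP-hard when background knowledge is added.

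Two examples show what a complete algorithm must capture. In the diamond $\mathbf X\to\mathbf Z\to\mathbf Y\leftarrow\mathbf W\leftarrow\mathbf X$, each of $\mathbf X,\mathbf Z,\mathbf W$ blocks a dependence and must therefore cause another cluster. Acyclicity then forces $\mathbf Y$ to be a sink, however large the clusters are. Next, let $r$ independent clusters point to $\mathbf Z$, and let $\mathbf Z$ point to $\mathbf Y$. The tests prove that $\mathbf Z$ causes $\mathbf Y$ if $|\mathbf Z|<r$, but not if $|\mathbf Z|>r$. Thus the actual sizes matter, whereas LC-CLOC only asks whether a cluster is a singleton.

**Summary of Contributions.** We replace the soundness statement of [3] with a soundness and completeness theorem, and determine the cost of completeness.

1. In Section 2, we show that LC-CLOC is neither sound nor complete (Propositions 2.1 and 2.3).
2. In Sections 3 and 4, we give a sound and complete algorithm for all cluster sizes (Theorem 4.1). It runs in time $2^{2^{O(k^2\log k)}}$, independently of $n$. If only the singletons are specified, it runs in time $2^{O(k^22^k)}$.
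3. In Section 5, we prove a doubly exponential lower bound and coNEXP-completeness, already with one singleton (Theorem 5.1).

All proofs are in Appendix A.

### 1.1 Preliminaries

**Notation.** Lowercase letters denote variables, boldface letters denote clusters, and calligraphic letters denote sets of clusters. There are $k\ge2$ clusters $\mathbf C_1,\dots,\mathbf C_k$. We consider acyclic directed mixed graphs (ADMGs) in which each variable is assigned to one cluster.

A walk may repeat vertices and edges. An inner occurrence of a vertex is a *collider* if both of its edges have arrowheads at it, and a *non-collider* otherwise. A walk is *$\mathcal S$-open* if every collider, and no non-collider, lies in a cluster of $\mathcal S$. Distinct clusters $\mathbf X,\mathbf Y\notin\mathcal S$ are *dependent given $\mathcal S$* if an $\mathcal S$-open walk joins a variable of $\mathbf X$ to a variable of $\mathbf Y$. This is the standard walk formulation of d-connection [10]. Subwalks of open walks are open. A walk that leaves a vertex by a tail follows directed edges until it reaches a collider or ends.

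The *table* $\mathrm{Dep}(G)$ is the set of dependent triples $(\mathbf X,\mathbf Y,\mathcal S)$. As in [3], we assume faithfulness and no selection bias, so the $\binom k2 2^{k-2}$ cluster-level tests return this table. LC-CLOC performs as many tests in the worst case.

We say that $\mathbf X$ *causes* $\mathbf Y\ne\mathbf X$ if a directed path leads from a variable of $\mathbf X$ to a variable of $\mathbf Y$. This is the meaning of edge marks in [3, Appendix B.3.5]. Let $\mathrm{Anc}(G)$ denote this relation. The graph is *admissible* if its directed edges create no cycle among the clusters, or equivalently if $\mathrm{Anc}(G)$ is acyclic.

**Equivalence Classes.** A *size vector* $s$ has entries $s_i\in\{1,2,\dots\}\cup\{\infty\}$. A graph *fits* $s$ if each $\mathbf C_i$ has at most $s_i$ variables. Isolated variables affect neither $\mathrm{Dep}$ nor $\mathrm{Anc}$, so for finite $s_i$ we could equally require exactly $s_i$ variables. The setting of [3] is the case in which all entries are finite. The entry $\infty$ leaves a size unspecified. For a table $D$, put

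$$\mathfrak A(D,s)=\{\mathrm{Anc}(G): G\text{ is admissible, fits }s,\text{ and }\mathrm{Dep}(G)=D\}.$$

Two clusters are *adjacent* if they are dependent given every set. In the maximally informative αC-PAG, the mark at $\mathbf X$ on an edge to $\mathbf Y$ is:

- a *tail* if $(\mathbf X,\mathbf Y)$ belongs to every relation in $\mathfrak A(D,s)$;
- an *arrowhead* if it belongs to none;
- a *circle* otherwise.

The other annotations of an αC-PAG describe independences, which we keep in the table itself.

## 2 Orientations Misplaced and Missed by LC-CLOC

We recall two rules of [3] for a triplet $\langle\mathbf X,\mathbf Z,\mathbf Y\rangle$ with $\mathbf X,\mathbf Y$ non-adjacent. Rule $\mathscr R_0$ places arrowheads at $\mathbf Z$ if $\mathbf Z$ is a singleton and adding it to the recorded separating set creates a dependence. Rule $\mathscr R_1$ orients $\mathbf Z\to\mathbf Y$ if the edge from $\mathbf X$ has an arrowhead at $\mathbf Z$ and the separating set contains $\mathbf Z$.

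**Proposition 2.1** (Unsoundness). *There is an admissible ADMG with six clusters on which LC-CLOC orients $\mathbf Z\to\mathbf Y$ although $\mathbf Z$ does not cause $\mathbf Y$.*

Membership in a separating set supports only the following weaker conclusion. It is the cluster form of a rule of Claassen and Heskes [4].

**Lemma 2.2** (Blocking). *If $\mathbf X,\mathbf Y$ are dependent given $\mathcal S$ but not given $\mathcal S\cup\{\mathbf Z\}$, then $\mathbf Z$ causes a member of $\mathcal S\cup\{\mathbf X,\mathbf Y\}$.*

**Proposition 2.3** (Incompleteness). *Take the graph $x\to z\to y\leftarrow w\leftarrow x$, with its variables in four clusters $\mathbf X,\mathbf Z,\mathbf Y,\mathbf W$, each padded to size at least two. The marks at $\mathbf Y$ are arrowheads, but LC-CLOC returns only circles.*

This refutes the completeness conjecture. It also refutes Remark 4.1 of [3], which says that nothing can be oriented without singletons.

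**Proposition 2.4** (Sizes matter). *Let $D$ be the table of the graph $a_i\to z\to y$, $1\le i\le r$, with one cluster for each variable. The mark at $\mathbf Z$ on the edge to $\mathbf Y$ is a tail if the size of $\mathbf Z$ is less than $r$, and a circle if it is greater than $r$.*

The second half extends an example of Parviainen and Kaski [12] for $r=2$.

## 3 Signatures: A Finite Description of Clustered Graphs

A walk through large clusters can be copied onto unused variables, while the variables of small clusters must be shared between walks. We treat these two kinds of cluster separately.

Fix a set $\mathcal F$ of $q$ *free* clusters. Fix also the $m$ variables of the other clusters, called *ports*. The *label* of a port is the port itself. The label of any other variable is its cluster.

**Definition 3.1** (Signature). *A* segment *is a walk whose ends have different labels and whose inner vertices are not ports. The* type *of an end is its label, together with the edge mark at that end if it is a port. Segments realize two kinds of* records:

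1. *A $\mathcal T$-open segment with end types $\alpha,\beta$, where $\mathcal T\subseteq\mathcal F$, realizes the* link $(\{\alpha,\beta\},\mathcal T)$.
2. *A directed segment from label $\lambda$ to label $\mu$ realizes the* arrow $(\lambda,\mu)$.

*The* signature $\mathrm{Sig}(G)$ *is the set of records realized in $G$.*

There are at most $(2m+q)^22^q+(m+q)^2\le5(m+q)^22^q$ possible records.

**Lemma 3.2** (Simulation). *If $\mathrm{Sig}(H)\subseteq\mathrm{Sig}(G)$, then $\mathrm{Dep}(H)\subseteq\mathrm{Dep}(G)$ and $\mathrm{Anc}(H)\subseteq\mathrm{Anc}(G)$.*

We next rebuild a graph from its signature.

**Definition 3.3** (Thread). *A* thread *for a record is a graph consisting of a single path which, read from end to end, is a segment realizing that record. It is a* $\Sigma$-thread *if its whole signature is contained in the set of records $\Sigma$.*

**Lemma 3.4** (Short threads).

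1. *Every record in $\mathrm{Sig}(G)$ has a $\mathrm{Sig}(G)$-thread.*
2. *If a record has a $\Sigma$-thread, it has one with at most $20(q+1)!$ vertices. Such a thread can be found, or shown not to exist, in time polynomial in $(q+1)!$ and $m$.*

The proof adapts the latest appearance record of automata theory [7].

For a set $\Sigma$ of records, define $H_\Sigma$ as follows. Start from the ports, and add one short $\Sigma$-thread for each record that has one. Different threads share only ports, and duplicate edges are merged. Put

$$K=40\,k^2\,2^k\,(k+1)!.$$

**Lemma 3.5** (Reconstruction).

1. *If $\Sigma=\mathrm{Sig}(G)$ for an ADMG $G$, then $H_\Sigma$ is an ADMG with the same $\mathrm{Dep}$ and $\mathrm{Anc}$ as $G$.*
2. *If $H_\Sigma$ is an ADMG, it has a subgraph with the same $\mathrm{Dep}$ and $\mathrm{Anc}$ and at most $(m+1)K$ variables besides the ports.*

## 4 A Complete Algorithm for Causal Discovery over Clusters

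Lemma 3.5 tells us when a cluster is large enough to be treated as free. Declaring a cluster small adds ports and raises this threshold, so we examine the sizes in increasing order.

> **Algorithm 1: Complete orientation from signatures**
>
> **Input:** a table $D$ and a size vector with $s_1\le\dots\le s_k$.
> **Output:** $\mathfrak A(D,s)$ and the edge marks.
>
> 1. Let $j\ge0$ be the least index with $s_{j+1}\ge(1+s_1+\dots+s_j)K$, or $j=k$ if there is none. Create $s_i$ ports in $\mathbf C_i$ for each $i\le j$. Declare the other clusters free.
> 2. For every set $\Sigma$ of records, construct $H_\Sigma$. If it is an ADMG, list the pair $(\mathrm{Dep}(H_\Sigma),\mathrm{Anc}(H_\Sigma))$.
> 3. Return the acyclic relations that are listed together with $D$. Read the adjacencies from $D$ and the marks from these relations.

**Theorem 4.1** (Soundness and completeness). *For every table $D$ and size vector $s$, Algorithm 1 returns exactly $\mathfrak A(D,s)$. In particular, it places every invariant tail and arrowhead, and no others. After reading $s$, it runs in time $2^{O((m+q)^22^q)}$. This is*

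1. *$2^{2^{O(k^2\log k)}}$ for every $s$;*
2. *$2^{2^{O(k)}}$ if the finite entries of $s$ sum to $2^{O(k)}$;*
3. *$2^{O(k^22^k)}$ if $s\in\{1,\infty\}^k$.*

**Remark 4.2.** The proof shows that Step 2 lists exactly the pairs $(\mathrm{Dep}(G),\mathrm{Anc}(G))$ of all ADMGs that fit $s$. Changing the filter in Step 3 therefore gives sound and complete algorithms for inadmissible partitions, for any subset of the tests, and for any background knowledge about $\mathrm{Anc}(G)$.

## 5 A Doubly Exponential Lower Bound with One Singleton

We use two known results. First, the Exponential Time Hypothesis (ETH) implies that 3-SAT with $c$ clauses cannot be solved in time $2^{o(c)}$ [9]. Second, the following tiling problem is NEXP-complete [6, 11]. The input consists of tiles $1,\dots,t$, horizontal and vertical compatibility relations, and an integer $d$ in unary. The question is whether the $2^d\times2^d$ grid has a compatible tiling with tile 1 at the origin.

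**Theorem 5.1** (Cost of completeness). *Consider the problems of deciding whether a given mark is a tail and whether it is an arrowhead.*

1. *If the input is the table and finite sizes in unary, both problems are coNP-complete. Under ETH, neither can be solved in time $2^{o(2^{k/4})}$ times a polynomial in the input length.*
2. *If the table is specified by an admissible ADMG fitting $s$, and the sizes are in binary or $\infty$, both problems are coNEXP-complete.*

*All lower bounds hold with exactly one singleton cluster. They also hold if every other size is $\infty$, and if a member of the equivalence class is supplied.*

Thus, under ETH, the bound $2^{2^{O(k)}}$ in Theorem 4.1 is optimal up to the constant in the top exponent. By Part 2 and the time hierarchy theorem, no complete procedure runs in time polynomial in the length of that input. Moreover, unless EXP = NEXP, no sound set of rules that can be applied in time $2^{\mathrm{poly}(k)}$ is complete.

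The reduction names exponentially many objects by short binary addresses, an approach familiar from the lower bound for edge clique cover [5].

**Definition 5.2** (Pair labeling). *An instance consists of integers $h,t\ge1$ and, for $1\le i,j\le t$, a formula $\varphi_{ij}(u,v)$ in disjunctive normal form (DNF) over $u,v\in\{0,1\}^h$. A solution is a pair $f=(f^1,f^2)$ of functions $\{0,1\}^h\to\{1,\dots,t\}$ such that $\varphi_{f^1(u)f^2(v)}(u,v)$ holds for all $u,v$.*

If $i=0$ or $j=0$, let $\varphi_{ij}$ consist of one empty term, so that it is always true.

**The clusters.** There are clusters $\mathbf Z=\{z\}$ and $\mathbf Y$. Each side $\sigma\in\{1,2\}$ has clusters $\mathbf A^\sigma$ and $\mathbf E^\sigma$, together with

$$\mathcal X^\sigma=\{\mathbf X^\sigma_0,\dots,\mathbf X^\sigma_t\},\qquad \mathcal R^\sigma_l=\{\mathbf R^\sigma_{l,0},\mathbf R^\sigma_{l,1}\}\quad(1\le l\le h).$$

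Hence $k=4h+2t+8$. Write $\bar\sigma$ for the other side, and put $\mathcal R^\sigma=\bigcup_l\mathcal R^\sigma_l$ and $\mathcal R^\sigma[u]=\{\mathbf R^\sigma_{l,u_l}:1\le l\le h\}$.

For a DNF term $\tau$, let $\mathcal R[\tau]$ contain $\mathbf R^1_{l,b}$ for each literal $u_l=b$ of $\tau$, and $\mathbf R^2_{l,b}$ for each literal $v_l=b$. Then $\tau$ holds at $(u,v)$ exactly when $\mathcal R[\tau]\subseteq\mathcal R^1[u]\cup\mathcal R^2[v]$. Call a pair of clusters *special* if it is of one of the five types listed in Lemma 5.3.

**The graphs.** A *ladder* is specified by a sequence of layers, each a cluster or a set of clusters. It has a new variable for each cluster of each layer, except that $\mathbf Z$ always uses $z$. Any two variables in consecutive layers are joined by a bidirected edge.

The base graph $B$ contains $z$, a new child of $z$ in every cluster of $\mathcal X^1\cup\mathcal X^2$, and the following ladders:

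- **(B1)** $(\mathbf Q,\mathbf Q')$, for every pair that is not special.
- **(B2)** $(\mathcal X^\sigma,\mathcal R^\sigma,\mathbf E^\sigma)$, for both $\sigma$.
- **(B3)** $(\mathcal R^1_1,\dots,\mathcal R^1_h,\mathbf E^1,\mathbf Y,\mathbf E^2,\mathcal R^2_h,\dots,\mathcal R^2_1)$.
- **(B4)** $(\mathcal X^1,\mathbf X^1_i,\mathbf Q_1,\dots,\mathbf Q_p,\mathbf X^2_j,\mathcal X^2)$, for $0\le i,j\le t$ and every term $\tau$ of $\varphi_{ij}$, where $\mathcal R[\tau]=\{\mathbf Q_1,\dots,\mathbf Q_p\}$.
- **(B5)** $(\mathbf X^\sigma_0,\ \mathcal X^\sigma\setminus\{\mathbf X^\sigma_0\},\ \mathbf Y)$, for both $\sigma$.

Let $y$ be a new variable of $\mathbf Y$. The graph $G_0$ adds to $B$ the edge $z\to y$ and, for both $\sigma$, the ladder

$$(\mathbf A^\sigma,\ \mathbf X^\sigma_0,\dots,\mathbf X^\sigma_t,\ \mathbf X^\sigma_0,\ \mathcal R^\sigma_1,\dots,\mathcal R^\sigma_h,\ \mathbf E^\sigma,\ \mathbf Z).$$

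For a solution $f$, the graph $G_f$ adds to $B$ the edge $y\to z$ and, for both $\sigma$ and every $u$, the ladder

$$(\mathbf A^\sigma,\ \mathbf X^\sigma_0,\dots,\mathbf X^\sigma_t,\ \mathbf X^\sigma_{f^\sigma(u)},\ \mathbf R^\sigma_{1,u_1},\dots,\mathbf R^\sigma_{h,u_h},\ \mathbf E^\sigma,\ \mathbf Z).$$

We call the ladders ending at $z$ *arms*. Both graphs are admissible. The base graph hides from the tests which labels the arms carry.

**Lemma 5.3** (The table). *In $G_0$ and in every $G_f$, pairs that are not special are always dependent. A special pair is dependent given $\mathcal S$ exactly under the following condition.*

1. *$(\mathbf Q,\mathbf Z)$ for any $\mathbf Q\ne\mathbf Z$:*
   - *if $\mathbf Q\in\mathcal R^\sigma_l$, the set $\mathcal S$ contains $\mathbf E^\sigma$ and meets $\mathcal R^\sigma_{l'}$ for all $l'>l$;*
   - *if $\mathbf Q=\mathbf A^\sigma$, the set $\mathcal S$ includes $\mathcal X^\sigma\cup\{\mathbf E^\sigma\}$ and meets every $\mathcal R^\sigma_l$;*
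   - *for every other $\mathbf Q$, the pair is always dependent.*
2. *$(\mathbf X^\sigma_i,\mathbf E^\sigma)$: either $\mathbf Z\notin\mathcal S$, or $\mathcal S$ meets $\mathcal R^\sigma$.*
3. *$(\mathbf Q,\mathbf E^{\bar\sigma})$ for $\mathbf Q\in\mathcal R^\sigma\cup\{\mathbf E^\sigma\}$: the condition in (1) holds for $\mathbf Q$, and $\mathcal S$ meets $\{\mathbf Z,\mathbf Y\}\cup\mathcal X^1\cup\mathcal X^2$.*
4. *$(\mathbf X^1_i,\mathbf X^2_j)$: either $\mathbf Z\notin\mathcal S$, or there are $i',j'$ and a term $\tau$ of $\varphi_{i'j'}$ with $\mathbf X^1_{i'},\mathbf X^2_{j'}\in\mathcal S\cup\{\mathbf X^1_i,\mathbf X^2_j\}$ and $\mathcal R[\tau]\subseteq\mathcal S$.*
5. *$(\mathbf X^\sigma_0,\mathbf Y)$: either $\mathbf Z\notin\mathcal S$, or $\mathcal S$ meets $\mathcal X^\sigma\setminus\{\mathbf X^\sigma_0\}$.*

*In particular, $\mathrm{Dep}(G_f)=\mathrm{Dep}(G_0)$.*

Conversely, any graph with this table must choose a label for each address. All these choices meet at the single variable $z$, which forces them to be compatible.

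**Lemma 5.4** (Forcing). *Let $H$ be an ADMG with $\mathbf Z=\{z\}$ and $\mathrm{Dep}(H)=\mathrm{Dep}(G_0)$. If $\mathbf Z$ does not cause $\mathbf Y$ in $H$, the instance has a solution.*

**Remark 5.5.** For $t=1$, condition (4) shows that the table determines the arbitrary Boolean function $\varphi_{11}$. There are therefore at least $2^{4^h}$ tables on $k=4h+10$ clusters. There are only $2^{O(n^2+n\log k)}$ clustered graphs with at most $n$ variables, so some tables require $2^{\Omega(k)}$ variables. The bound in Lemma 3.5(2) must therefore be at least exponential in $k$.

## 6 Conclusions

We have answered the completeness conjecture of [3] in the negative. We have also given a sound and complete replacement for LC-CLOC whose cost does not depend on the number of variables. The algorithm is not practical, and Theorem 5.1 shows that complete algorithms cannot be efficient in the worst case. Our results concern exact test outcomes under faithfulness. One quantitative gap remains: for arbitrary size vectors, the top exponent is $O(k^2\log k)$ in the upper bound and $\Omega(k)$ in the lower bound.

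## A Proofs

### A.1 Proofs for Section 2

**Proof of Proposition 2.1.** Take singletons $\mathbf A,\mathbf B,\mathbf X,\mathbf Y$, clusters $\mathbf Z=\{z_1,z_2\}$ and $\mathbf W=\{w_1,w_2\}$, and edges

$$a\to x\leftarrow b,\qquad x\to z_1,\qquad x\to w_2\to y,\qquad x\to w_1\leftarrow z_2\leftrightarrow y.$$

The order $\mathbf A,\mathbf B,\mathbf X,\mathbf Z,\mathbf W,\mathbf Y$ shows admissibility. The only set separating $\mathbf A$ and $\mathbf B$ is empty, so $\mathscr R_0$ places an arrowhead at $\mathbf X$ on the edge from $\mathbf A$. The set $\{\mathbf X\}$ separates $\mathbf A$ and $\mathbf Z$, and every separating set contains $\mathbf X$. So $\mathscr R_1$ gives $\mathbf X\to\mathbf Z$.

The set $\{\mathbf W,\mathbf Z\}$ separates $\mathbf X$ and $\mathbf Y$. Every separating set must contain $\mathbf W$ to block $x\to w_2\to y$, and then $\mathbf Z$ to block $x\to w_1\leftarrow z_2\leftrightarrow y$. So $\mathscr R_1$ gives $\mathbf Z\to\mathbf Y$. But neither $z_1$ nor $z_2$ is an ancestor of $y$. ∎

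Interpreting marks through directed paths in the cluster DAG would not restore soundness. Consider $a\leftrightarrow z\leftrightarrow b$, $z\to w_1$, $w_2\to a$, where $\mathbf W=\{w_1,w_2\}$ and the other clusters are singletons. Rule $\mathscr R_0$ places an arrowhead at $\mathbf Z$ on the edge to $\mathbf A$, although the cluster DAG contains $\mathbf Z\to\mathbf W\to\mathbf A$.

**Proof of Lemma 2.2.** An $\mathcal S$-open walk from $\mathbf X$ to $\mathbf Y$ is not $(\mathcal S\cup\{\mathbf Z\})$-open, so it has a non-collider in $\mathbf Z$. Following the walk from a tail at this vertex gives a directed path to a collider or to an end. ∎

**Proof of Proposition 2.3.** Apply Lemma 2.2 three times:

- to $\mathbf X$, which blocks $(\mathbf Z,\mathbf W,\emptyset)$;
- to $\mathbf Z$, which blocks $(\mathbf X,\mathbf Y,\{\mathbf W\})$;
- to $\mathbf W$, which blocks $(\mathbf X,\mathbf Y,\{\mathbf Z\})$.

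In every graph with this table, each of these three clusters causes another cluster. An acyclic relation has a sink, so in every admissible such graph $\mathbf Y$ causes nothing.

The adjacencies form a four-cycle. In [3], rule $\mathscr R_0$ needs a singleton, rule $\mathscr R_5$ needs a cluster with three neighbors, and every other orientation rule needs an existing arrowhead. Hence no rule applies. ∎

**Proof of Proposition 2.4.** In any graph with table $D$, a collider-free walk joins $\mathbf A_i$ to $\mathbf Y$. It contains some $z_i\in\mathbf Z$, because $\{\mathbf Z\}$ separates these clusters. Suppose that $\mathbf Z$ does not cause $\mathbf Y$. Then each $z_i$ has a directed path to $\mathbf A_i$. The clusters $\mathbf A_i$ are pairwise independent given $\emptyset$, so the $z_i$ are distinct and $|\mathbf Z|\ge r$. This proves the first claim.

If $|\mathbf Z|>r$, take the edges $z_i\to a_i$, $z_i\leftrightarrow y$ and $z_0\leftrightarrow a_i$ for $1\le i\le r$. In this graph, as in the original:

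- $\mathbf Z$ is adjacent to every other cluster;
- $\mathbf A_i,\mathbf Y$ are dependent exactly when $\mathbf Z\notin\mathcal S$;
- $\mathbf A_i,\mathbf A_j$ are dependent exactly when $\mathcal S$ meets $\{\mathbf Z,\mathbf Y\}$.

Both graphs are admissible, and $\mathbf Z$ causes $\mathbf Y$ in only one of them. ∎

### A.2 Proofs for Sections 3 and 4

**Proof of Lemma 3.2.** Take a directed path of $H$ between different clusters and cut it at its ports. Each piece is a directed segment. Replace each piece by a segment of $G$ realizing the same arrow. The result is a directed walk of $G$ between the same clusters, so $\mathrm{Anc}(H)\subseteq\mathrm{Anc}(G)$.

Now take a shortest $\mathcal S$-open walk of $H$ from $\mathbf X$ to $\mathbf Y$, and put $\mathcal T=\mathcal S\cap\mathcal F$. Cut the walk at every occurrence of a port. Since $\mathbf X\ne\mathbf Y$, each piece is either a $\mathcal T$-open segment or a closed walk at a port $p$.

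A closed piece has tails at both ends. Otherwise we could delete it and obtain a shorter open walk, as follows.

- If the cluster of $p$ is in $\mathcal S$, both occurrences of $p$ are colliders, and so is the merged occurrence.
- If it is not, consider an end of the piece that has an arrowhead. The edge just outside that end has a tail at $p$, or there is no such edge. The merged occurrence is then a non-collider or an end of the walk.

A closed piece therefore contains a collider. Its first collider is reached from $p$ by a directed segment and lies in some $\mathbf Q\in\mathcal T$. Thus $(p,\mathbf Q)\in\mathrm{Sig}(G)$. In $G$, follow a segment realizing this arrow up to its first vertex in a cluster of $\mathcal T$, and then retrace it. This is a $\mathcal T$-open closed walk at $p$ with tails at both ends and no inner ports.

Replace every closed piece in this way. Replace every other piece by a segment of $G$ realizing the same link with the set $\mathcal T$. All marks at ports are preserved, so we obtain an $\mathcal S$-open walk of $G$ from $\mathbf X$ to $\mathbf Y$. ∎

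**Proof of Lemma 3.4.** (1) Take a segment of $G$ realizing the record. Replace each occurrence of a non-port vertex by a new variable of the same cluster. This gives a thread. Every segment of the thread maps back to a segment of $G$ realizing the same records.

(2) We first show that every record of a thread $v_0,\dots,v_\ell$ is realized by a subpath. A directed segment is itself a subpath. Any segment from $v_i$ to $v_j$ must, at each vertex strictly between them, at some time enter by one edge and leave by the other. So if the segment is $\mathcal T$-open, the subpath from $v_i$ to $v_j$ is too. A port has only one edge in the thread, so the end types agree.

Fix the target record. For a link, let $\mathcal T_0$ be its set. For an arrow, let $\mathcal T_0=\emptyset$ and allow only forward directed edges. We build a thread from left to right. Its end types are prescribed, and an inner vertex must be a collider exactly when its cluster is in $\mathcal T_0$.

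For a prefix $v_0,\dots,v_i$ with $i\ge1$ and $v_i$ not a port, define the *state* to consist of:

- (a) the list of its distinct labels, ordered by last occurrence;
- (b) the kind of its last edge, which is $\to$, $\leftarrow$ or $\leftrightarrow$;
- (c) the set of labels on its longest final subpath that is directed, forward or backward. This set is empty if the last edge is bidirected.

If $v_0$ is a port, it stays first in the list. So there are at most $\sum_{j\le q}q!/(q-j)!\le3q!$ lists. The set (c) is a final part of the list and has at most $q+2$ values. Hence there are at most $9(q+2)q!\le18(q+1)!$ states.

Consider appending an edge and a vertex $v_{i+1}$. Item (b) lets us check the collider status of $v_i$. Any new record comes from a subpath $v_j,\dots,v_{i+1}$. The new arrows are determined by the state and the appended edge and vertex.

For links, it suffices to consider $v_j$ that is the last occurrence of its label in the prefix. An earlier occurrence is not a port, so it gives the same end types and only adds inner vertices. For a last occurrence, the inner labels are exactly those that follow it in the list. The subpath is $\mathcal T$-open exactly when $\mathcal T$ agrees with $\mathcal T_0$ on these labels.

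Thus the state and the appended edge and vertex determine both the next state and whether the new records lie in $\Sigma$. Finding a shortest $\Sigma$-thread is therefore a shortest-path problem on the states. Its inner vertices have distinct states, so it has at most $18(q+1)!+2\le20(q+1)!$ vertices. ∎

**Proof of Lemma 3.5.** Threads share only ports, so every walk of $H_\Sigma$ without inner ports lies in one thread. Hence $\mathrm{Sig}(H_\Sigma)\subseteq\Sigma$.

(1) By Lemma 3.4, every record of $\Sigma=\mathrm{Sig}(G)$ receives a thread, so the two signatures are equal. A directed cycle of $H_\Sigma$ would consist of whole threads, each directed from one port to another. Their arrows would give a closed directed walk in $G$, which is impossible. So $H_\Sigma$ is an ADMG, and Lemma 3.2 applies in both directions.

(2) Choose a shortest open walk for each dependence, and a directed path for each pair in $\mathrm{Anc}(H_\Sigma)$. There are at most $k^22^k$ chosen walks. A shortest open walk cannot enter a vertex twice with the same mark, since the part between the two visits could be deleted. Each chosen walk is therefore cut by the ports into at most $2m+1$ pieces, each lying in one thread.

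Keep the ports and one such thread for each piece, and delete everything else. All chosen walks survive, and deletion creates no new walks. The number of remaining non-port variables is at most

$$(2m+1)\,k^22^k\cdot20(k+1)!\le(m+1)K.\qquad∎$$

**Proof of Theorem 4.1.** We show that Step 2 lists exactly the pairs $(\mathrm{Dep}(G),\mathrm{Anc}(G))$ of the ADMGs that fit $s$. Correctness follows, because admissibility is acyclicity of $\mathrm{Anc}(G)$.

Suppose that a pair is listed from $H_\Sigma$. The clusters with ports have exactly their prescribed sizes, and every free cluster has $s_i\ge(m+1)K$. So the subgraph in Lemma 3.5(2) fits $s$ and has the listed pair.

Conversely, let $G$ fit $s$. Pad each non-free cluster to its prescribed size, and identify its variables with the ports. By Lemma 3.5(1), the iteration $\Sigma=\mathrm{Sig}(G)$ lists the pair of $G$.

There are at most $2^{5(m+q)^22^q}$ iterations. Each takes time polynomial in $m$ and $(k+1)!$. Since $m+q\ge k$, the total time is $2^{O((m+q)^22^q)}$.

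Put $m_i=s_1+\dots+s_i$. For $i<j$ we have $s_{i+1}<(m_i+1)K$, so $m_{i+1}+1\le(m_i+1)(K+1)$. Therefore

$$m+1\le(K+1)^k=2^{O(k^2\log k)},$$

which gives the first bound. The other two follow because $m$ is at most the sum of the finite entries of $s$. ∎

### A.3 Proofs for Section 5

**Proof of Lemma 5.3.** The ladders (B1) settle all pairs that are not special.

Inside a ladder, every inner vertex of a walk is a collider, and a walk between two layers visits every layer between them. So variables in different layers are joined by an $\mathcal S$-open walk in that ladder exactly when $\mathcal S$ meets every layer between them.

Outside the connected component of $z$, the two clusters of a special pair of type $c\in\{2,3,4,5\}$ occur together only in the ladders (B$c$). For $c=2,4,5$, these ladders give dependence exactly under the second alternative of condition ($c$). Ladder (B3) gives dependence exactly when the condition in (1) holds for $\mathbf Q$ and $\mathbf Y\in\mathcal S$. It remains to examine the component of $z$.

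*Type 1.* The clusters $\mathbf Y$, $\mathbf E^\sigma$ and $\mathbf X^\sigma_i$ contain neighbors of $z$. For the other clusters, a walk stopped at its first visit to $z$ lies in one arm, so the condition is necessary. It is also sufficient, since every address occurs along some arm.

*Type 3.* An open walk starts on an arm of side $\sigma$ and must reach $z$. This gives the condition in (1). It first enters $z$ with an arrowhead. If $\mathbf Z\notin\mathcal S$, it must continue to a child of $z$. That child has no other edge, so it is a collider. Hence $\mathcal S$ meets $\{\mathbf Y\}\cup\mathcal X^1\cup\mathcal X^2$.

Conversely, assume the condition in (1), and follow an arm to $z$. Let $e\in\mathbf E^{\bar\sigma}$ be a neighbor of $z$. If $\mathbf Z\in\mathcal S$, continue with $z\leftrightarrow e$. Otherwise, if $\mathcal S$ meets $\mathcal X^1\cup\mathcal X^2$, continue with $z\to x\leftarrow z\leftrightarrow e$ for a conditioned child $x$. The case $\mathbf Y\in\mathcal S$ is covered by (B3).

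*Types 2, 4 and 5.* If $\mathbf Z\notin\mathcal S$, start at the child of $z$ in the first cluster of the pair, and pass through $z$ to a neighbor in the second. This walk is open.

Now let $\mathbf Z\in\mathcal S$. No child of $z$ can be an end of an open walk for these pairs. So every end in a cluster of $\mathcal X^1\cup\mathcal X^2$ lies on an arm.

- For type 2, the walk crosses the address layers of its arm, so $\mathcal S$ meets $\mathcal R^\sigma$.
- For type 5, the other end is $y$, so the graph is $G_f$. Since $f^\sigma(u)\ge1$, the walk starts in the second layer of its arm and crosses the layer $\mathbf X^\sigma_1$.
- For type 4 in $G_f$, let the ends lie on the arms $(1,u)$ and $(2,v)$. Put $i'=f^1(u)$ and $j'=f^2(v)$. The walk meets $\mathbf X^1_{i'}$ and $\mathbf X^2_{j'}$ at ends or colliders, and $\mathcal R^1[u]\cup\mathcal R^2[v]\subseteq\mathcal S$. Since $f$ is a solution, some term $\tau$ of $\varphi_{i'j'}$ has $\mathcal R[\tau]\subseteq\mathcal S$. In $G_0$, use $i'=j'=0$ and the empty term.

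In each case the second alternative of the stated condition holds. ∎

**Proof of Lemma 5.4.** Numbers (1)–(5) refer to Lemma 5.3.

*Step 1: $z$ has no descendant in a cluster $\mathbf Q\in\mathcal R^\sigma\cup\{\mathbf E^\sigma\}$.* By (1), a collider-free walk joins $\mathbf E^{\bar\sigma}$ to $z$. Extending it by a directed path from $z$ would make $\mathbf E^{\bar\sigma}$ and $\mathbf Q$ dependent given $\emptyset$, contrary to (3).

*Step 2: defining the labels.* Fix $\sigma$ and $u$, and put $\mathcal S^\sigma_u=\mathcal R^\sigma[u]\cup\{\mathbf E^\sigma\}$. By (1), there is an $(\mathcal S^\sigma_u\cup\mathcal X^\sigma)$-open walk from $\mathbf A^\sigma$ that meets $z$ only at its end. Let $c_0$ be its start, and let $c_1,\dots,c_r$ be its colliders in order. The walk is also open given just the clusters of its colliders. So by (1), some collider lies in a cluster of $\mathcal X^\sigma$.

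Let $c_p$ be the last of $c_0,\dots,c_r$ outside the clusters of $\mathcal X^\sigma$. It lies in $\mathbf A^\sigma$ or in a cluster of $\mathcal S^\sigma_u$. The subwalk from $c_p$ to $z$ is $\mathcal X^\sigma$-open, so (1) forces $c_p\in\mathbf E^\sigma$.

If $p<r$, the subwalk from $c_p$ to $c_{p+1}$ has no collider and avoids $z$. It would make $\mathbf E^\sigma$ and a member of $\mathcal X^\sigma$ dependent given $\{\mathbf Z\}$, contrary to (2). Hence $c_r\in\mathbf E^\sigma$. The walk has an arrowhead at $z$, since otherwise $c_r$ would be a descendant of $z$, contrary to Step 1.

Let $\omega^\sigma_u$ be the part of the walk that starts at its last collider in a cluster of $\mathcal X^\sigma$. If that cluster is $\mathbf X^\sigma_i$, set $f^\sigma(u)=i$. The walk $\omega^\sigma_u$ is $\mathcal S^\sigma_u$-open, has $c_r$ as a collider, and ends with an arrowhead at $z$.

*Step 3: $\omega^\sigma_u$ avoids the clusters of $\mathcal R^{\bar\sigma}\cup\{\mathbf E^{\bar\sigma}\}$.* If it visited a member of $\mathcal R^{\bar\sigma}$, that cluster and $\mathbf Z$ would be dependent given $\mathcal S^\sigma_u$, contrary to (1). A visit to $\mathbf E^{\bar\sigma}$ would be joined by a collider-free subwalk to the nearest collider of $\omega^\sigma_u$. That collider lies in a cluster of $\mathcal S^\sigma_u$, which contradicts (3) for the empty conditioning set.

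*Step 4: the labels are compatible.* Join $\omega^1_u$ and $\omega^2_v$ at $z$, which becomes a collider. By Step 3, the resulting walk is open given $\mathcal S^1_u\cup\mathcal S^2_v\cup\{\mathbf Z\}$. This set contains no member of $\mathcal X^1\cup\mathcal X^2$. So (4) supplies a term $\tau$ of $\varphi_{f^1(u)f^2(v)}$ with $\mathcal R[\tau]\subseteq\mathcal R^1[u]\cup\mathcal R^2[v]$. This term holds at $(u,v)$.

*Step 5: no label is 0.* By (1), there is an $\mathcal S^\sigma_u$-open walk from $z$ to $\mathbf Y$ that meets $z$ only at its start. If it had a tail at $z$, then $z$ would have a descendant in $\mathbf Y$ or in a cluster of $\mathcal S^\sigma_u$. The hypothesis and Step 1 exclude both. So it has an arrowhead at $z$.

Joining this walk to $\omega^\sigma_u$ shows that $\mathbf X^\sigma_{f^\sigma(u)}$ and $\mathbf Y$ are dependent given $\mathcal S^\sigma_u\cup\{\mathbf Z\}$. By (5), $f^\sigma(u)\ne0$. Hence $f$ is a solution. ∎

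**Proof of Theorem 5.1.** *Membership.* To refute a proposed tail or arrowhead, guess an admissible ADMG that fits $s$ and violates the mark, and check its table. In Part 1 this takes polynomial time. For Part 2, Lemma 3.5 and the proof of Theorem 4.1 show that a graph with at most $(K+1)^{k+1}$ variables suffices. It can be guessed and checked in exponential time.

*The common reduction.* Given a pair labeling instance, construct $G_0$ in polynomial time. Let $N$ be the number of variables of $B$ plus $2^{h+2}(h+t+4)$. Give $\mathbf Z$ size 1, and give all other clusters size $N$, or alternatively $\infty$. Then $G_0$ and every $G_f$ fit these sizes. The clusters $\mathbf Z$ and $\mathbf Y$ are adjacent.

If there is no solution, Lemma 5.4 shows that $\mathbf Z$ causes $\mathbf Y$ in every graph of the class. By admissibility, $\mathbf Y$ never causes $\mathbf Z$. The edge is therefore $\mathbf Z\to\mathbf Y$.

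If there is a solution $f$, then $G_0$ and $G_f$ have the same table by Lemma 5.3. They orient this edge in opposite directions, so both marks are circles.

Hence deciding either mark decides the instance.

*Hardness in Part 1.* Take a 3-CNF formula with $c$ clauses, and put $t=3$ and $h=\lceil\log_2 3c\rceil$. Let $u$ index the clauses and $v$ the variables. Read label 1 on the second side as true, and labels 2 and 3 as false. Make $\varphi_{ij}(u,v)$ false exactly when the $i$th literal of clause $u$ is on variable $v$ and is false under label $j$. Unused indices impose no constraint. A solution exists exactly when the formula is satisfiable.

Each $\varphi_{ij}$ has a DNF with at most $4^h$ terms, and $k=4h+14$. Thus $G_0$, its table and $N$ in unary can all be computed in time polynomial in $c$. This proves coNP-hardness. Since $2^{k/4}=O(c)$, it also proves the bound under ETH.

*Hardness in Part 2.* Given a tiling instance, put $h=2d$, and let $u,v$ name cells of the grid. Make $\varphi_{ij}(u,v)$ false exactly in the following cases:

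- $u=v$ and $i\ne j$;
- $u$ is the origin and $i\ne1$;
- $v$ is the right neighbor of $u$, and $(i,j)$ is horizontally incompatible;
- $v$ is the upper neighbor of $u$, and $(i,j)$ is vertically incompatible.

The solutions are exactly the pairs in which $f^1=f^2$ is a valid tiling.

Each of the four conditions on $(u,v)$ has a CNF of polynomial size. For the successor relation $b=a+1$ on coordinates, we require that $a$ is not all ones, that $b_l\ne a_l$ when all lower bits of $a$ are 1, and that $b_l=a_l$ when some lower bit is 0. The negation of each condition therefore has a DNF of polynomial size. Each $\varphi_{ij}$ is a conjunction of at most four such DNFs, which multiplies out to a DNF of polynomial size.

So $G_0$ and the binary expansion of $N$ are computable in polynomial time. This proves coNEXP-hardness. ∎
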